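\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hist}[1]{[\![#1]\!]}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On extending one integral layer to many: scalable multiplex control of nonlinear networks with heterogeneous delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multiplex protocols whose $m$ integral layers reject polynomial disturbances in nonlinear networks with bounded, heterogeneous, time-varying delays. Xie and Russo proved stability under a contraction condition involving all the layers. We show that exponential input-to-state stability of the network with one integral layer is enough, provided that the other layers use suitable small multiples of its coupling functions. Bounds that are uniform in the network size remain uniform, and the disturbance gain increases by a factor arbitrarily close to one. We then consider agents with undelayed damping $a$ and unknown couplings of total strength $b$, for which the earlier conditions require $b<a/(m+1)$. For every $m\ge1$, constant scalar integral gains on each agent's own error can make all such networks scalable if and only if $b<\pi a/4$. If this error reaches the integral layers with a delay whose bound may be arbitrarily large, the supremum of the admissible $b$ is $a/2$. We apply the results to a multi-terminal DC grid.
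\end{abstract}

\section{Introduction}
Integral action removes persistent disturbances from a network, but it also uses part of the stability margin that protects the agents from their neighbours. Rejecting polynomials of degree $m-1$ takes $m$ integrators per agent. It is therefore natural to ask how much margin each of them costs, especially when the network is large and its links have different delays.

For the multiplex protocols studied here, we show that the first integrator has a definite cost, which we compute for a class of networks. All the others can be added at an arbitrarily small cost in margin, in exchange for slower convergence.

\paragraph*{Related works}
Our starting point is \cite[Proposition 1]{XR}. It gives input-output stability under heterogeneous delays when the delay-free dynamics of the agents and of all their integrators contract fast enough to dominate the delayed couplings. Scalability, meaning bounds uniform in the number of agents, is left there as future work. It is proved for a common delay in \cite{XR2}, and without integral action in \cite{XRM}. Vector Lyapunov conditions for scalability are given in \cite{Silva} and, for discrete-time networks with delays, in \cite{Zhou}. Low-gain integral control goes back to \cite{Davison}; see \cite{SP} for nonlinear plants and constant disturbances. Recently, \cite{Chen} constructed nested gains of any order for delay-free networks of single integrators, and \cite{CM} studied the robustness of polynomial internal models for linear plants. That peak-to-peak small-gain conditions are exact against time-varying perturbations is classical \cite{DO,KP}.

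\paragraph*{Statement of Contributions}
(i) Proposition \ref{prop:main} imposes a stability hypothesis on the first $\ell$ integral layers only, where $\ell=1$ is allowed, and gives the remaining layers explicitly. With $\ell=m$ it recovers the stability result of \cite{XR}. Its bounds are uniform in the network size whenever its hypotheses are, also under heterogeneous delays.
(ii) Proposition \ref{prop:limits} treats agents with undelayed damping $a$, unknown couplings of strength $b$ and constant scalar integral gains on their own error. It gives the thresholds $\pi a/4$ and $a/2$ described above, neither of which depends on $m$. The conditions of \cite{XR,XR2} need $b<a/(m+1)$ in the first case and cannot hold in the second. In the first case our convergence rate has the optimal order $1/m$.
(iii) The constant $\pi/4$ comes from a sharp inequality for Hurwitz polynomials (Lemma \ref{lem:sharp}), which to our knowledge is new.

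\section{Mathematical preliminaries}
Fix a norm $\abs{\cdot}$ on $\R^n$ and a delay bound $\tau\ge0$. For a stack of vectors in $\R^n$, $\norm{\cdot}$ is the largest norm of its blocks. Matrices carry induced norms, and the matrix measure is $\mu(A)=\lim_{h\downarrow0}(\norm{I+hA}-1)/h$. It is convex and is at least the real part of every eigenvalue of $A$. For signals we write
\[
\norm{v}_{\lambda,t}=\sup_{0\le s\le t}\ee^{-\lambda(t-s)}\norm{v(s)},\qquad
\hist{v}_t=\sup_{t-\tau\le s\le t}\norm{v(s)},\qquad
\norm{g}_{L^1}=\int_0^\infty\abs{g(t)}\,dt .
\]

\begin{lemma}\label{lem:filter}
Let $q\ge1$ be an integer, let $\varepsilon>0$, and let $\theta$ be the impulse response of $1-(s/(s+\varepsilon))^q$. Then
\[
\abs{\theta(0)}+\int_0^\infty \ee^{\varepsilon t/2}\abs{\dot\theta(t)}\,dt\le 6q\varepsilon .
\]
\end{lemma}

\begin{proof}
By scaling, take $\varepsilon=1$. We use standard properties of the Laguerre polynomials \cite{Szego}. The function $\ee^{-t}L_j^{(0)}(t)$ has Laplace transform $s^j/(s+1)^{j+1}$. Summing over $j<q$ gives $\theta=\ee^{-t}L^{(1)}_{q-1}$. Hence $\theta(0)=q$ and $\dot\theta=-\ee^{-t}P$, where $P=L^{(2)}_{q-1}$. Since $\ee^{-t/2}\abs{P(t)}\le P(0)=q(q+1)/2$, the interval $[0,1/q]$ contributes at most $q$ to the integral.

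For the rest we use the connection formula
\[
P=\sum_{j=0}^{q-1}A_{q-1-j}L_j^{(4/3)},\qquad A_k=\prod_{l=1}^k\Bigl(1-\frac1{3l}\Bigr)\le(k+1)^{-1/3}.
\]
Log-convexity of $\Gamma$ gives $\Gamma(j+7/3)/j!\le(j+4/3)(j+1)^{1/3}\le\frac43q^{4/3}$ for $j<q$. By orthogonality,
\[
\int_0^\infty t^{4/3}\ee^{-t}P^2\,dt=\sum_{j=0}^{q-1}A_{q-1-j}^2\frac{\Gamma(j+7/3)}{j!}\le4q^{5/3}.
\]
As $\int_{1/q}^\infty t^{-4/3}dt=3q^{1/3}$, the Cauchy--Schwarz inequality bounds the contribution of $[1/q,\infty)$ by $\sqrt{12}\,q$. Finally, $2+\sqrt{12}<6$.
\end{proof}

The next proof tests an impulse response against a square wave. This idea comes from classical $L^1$ bounds for the leading coefficients of trigonometric polynomials \cite{CV}.

\begin{lemma}\label{lem:sharp}
Let $m\ge1$, let
\begin{equation}\label{eq:p}
p(s)=s^{m+1}+as^m+c_1s^{m-1}+\dots+c_m
\end{equation}
be real and Hurwitz, and let $g$ be the impulse response of $G(s)=s^m/p(s)$. Then
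\[
\norm{g}_{L^1}>\frac4{\pi a}.
\]
For $m=1$ and fixed $a$, $\norm{g}_{L^1}\to4/(\pi a)$ as $c_1\to\infty$.
\end{lemma}

\begin{proof}
The product $a\norm{g}_{L^1}$ is invariant under rescaling of time.

\emph{Step 1: a damped oscillator.} Let $H(s)=s/((s+\sigma)^2+1)$ with $\sigma>0$, so that $a=2\sigma$, and put $\psi=\arctan\sigma$. The impulse response of $H$ is
\[
g_0(t)=\frac{d}{dt}(\ee^{-\sigma t}\sin t)=\sqrt{1+\sigma^2}\,\ee^{-\sigma t}\cos(t+\psi).
\]
Summing over the extrema of $\ee^{-\sigma t}\sin t$ gives
\[
\Psi(\sigma):=\frac{\pi a}4\norm{g_0}_{L^1}=\frac{\pi\sigma\,\ee^{-\sigma\arctan(1/\sigma)}}{\sqrt{1+\sigma^2}\,(1-\ee^{-\pi\sigma})}.
\]
Thus $\Psi(0+)=1$, which proves the last assertion. We claim that $\Psi>1$. For $\sigma\ge\sqrt3$ we have $\Psi>\pi\sqrt3/(2\ee)>1$. For $\sigma\le\sqrt3$,
\[
(\log\Psi)'=\arctan\sigma+\frac1\sigma-\frac\pi2\coth\frac{\pi\sigma}2
=\int_1^\infty\frac{\sigma\,du}{\sigma^2+u^2}-\sum_{j\ge1}\frac{2\sigma}{\sigma^2+4j^2}>0,
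\]
because the integrand is strictly convex on $[1,\infty)$ and the sum is its midpoint rule.

\emph{Step 2: the frequency response.} Let $r=\lceil m/2\rceil$. By the Hermite--Biehler theorem,
\begin{equation}\label{eq:HB}
\frac1{G(s)}=s\prod_{l=1}^r\Bigl(1+\frac{\alpha_l^2}{s^2}\Bigr)+a\prod_{l=1}^r\Bigl(1+\frac{\nu_l^2}{s^2}\Bigr),\qquad
\alpha_1>\nu_1>\dots>\alpha_r>\nu_r\ge0,
\end{equation}
where $\nu_r=0$ exactly when $m$ is odd. By interlacing, $\prod_l\frac{\omega^2-\alpha_l^2}{\omega^2-\nu_l^2}=1-\sum_l\frac{\rho_l}{\omega^2-\nu_l^2}$ with all $\rho_l>0$. For $\omega>\nu_1$ we therefore have
\begin{equation}\label{eq:freq}
\frac1{G(\ii\omega)}=\Pi(\omega)\Bigl[a+\ii\Bigl(\omega-\frac{R(\omega)}\omega\Bigr)\Bigr],\quad
\Pi(\omega)=\prod_l\Bigl(1-\frac{\nu_l^2}{\omega^2}\Bigr),\quad
R(\omega)=\sum_l\frac{\rho_l}{1-\nu_l^2/\omega^2}.
\end{equation}
The function $R$ is nonincreasing and $R(\alpha_1)=\alpha_1^2$. Moreover, for $j\ge1$,
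\begin{equation}\label{eq:mono}
\Pi(\omega)R(\omega)\le\sum_l\rho_l\le R(j\omega)\le R(\omega),\qquad
0\le\frac1{\Pi(j\omega)}-1\le\frac1{j^2}\Bigl(\frac1{\Pi(\omega)}-1\Bigr).
\end{equation}
The last inequality holds because $1/\Pi$ is a power series in $\omega^{-2}$ with nonnegative coefficients.

\emph{Step 3: the case $\alpha_1^2\ge9a^2/32$.} There is $\omega_0\in(\nu_1,\alpha_1)$ with $R(\omega_0)=\omega_0^2+a^2/4$. Indeed, $R\equiv\alpha_1^2$ if $m=1$, and $R(\nu_1+)=\infty$ otherwise. It satisfies $\omega_0^2\ge\alpha_1^2-a^2/4\ge a^2/32$. Rescale time so that $\omega_0=1$, and put
\[
\sigma=a/2\le\sqrt8,\qquad k=R(1)=1+\sigma^2\le9,\qquad\delta=1/\Pi(1)-1\ge0 .
\]
With $H$ as in Step 1, $1/H(\ii j)=a+\ii(j-k/j)$ and $G(\ii)=(1+\delta)H(\ii)$. For $j\ge3$, \eqref{eq:mono} gives
$0\le j-k/j\le j-R(j)/j\le j-k/j+k\delta/j$, and hence
\[
\abs{G(\ii j)-H(\ii j)}\le\frac\delta{aj^2}+\frac{k\delta}j\abs{H(\ii j)}^2 .
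\]
Integrate $g-g_0$ against
$\sign g_0(t)=\frac4\pi\sum_{j\text{ odd}}(-1)^{(j-1)/2}\cos(j(t+\psi))/j$.
The partial sums are uniformly bounded, so we may integrate termwise. This gives
\begin{equation}\label{eq:compare}
\frac{\pi a}4\bigl(\norm{g}_{L^1}-\norm{g_0}_{L^1}\bigr)\ge
\delta\Bigl[a\re\bigl(\ee^{-\ii\psi}H(\ii)\bigr)-\sum_{j=3,5,\dots}\Bigl(\frac1{j^3}+\frac{ak\abs{H(\ii j)}^2}{j^2}\Bigr)\Bigr].
\end{equation}
The first term in the bracket equals $2(2+\sigma^2)/((4+\sigma^2)\sqrt{1+\sigma^2})$. It decreases in $\sigma$, so it is at least $5/9$. The sum of the $j^{-3}$ is less than $0.06$. Also,
\[
\frac{\abs{H(\ii j)}^2}{j^2}=\frac1{4j}\Bigl(\frac1{\sigma^2+(j-1)^2}-\frac1{\sigma^2+(j+1)^2}\Bigr),
\]
so the remaining sum is at most $\sigma(1+\sigma^2)/(6(4+\sigma^2))\le\sqrt8/8<0.36$. The bracket in \eqref{eq:compare} is thus positive, and Step 1 concludes this case.

\emph{Step 4: the case $\alpha_1^2<9a^2/32$.} Rescale so that $a=1$, and let $S=\sum_l\nu_l^2$. If $S\ge\alpha_1^2/4$, then \eqref{eq:freq} gives
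\[
\norm{g}_{L^1}\ge\abs{G(\ii\alpha_1)}=1/\Pi(\alpha_1)\ge\ee^{1/4}>4/\pi.
\]
Otherwise, with $c_l=0$ for $l>m$, \eqref{eq:HB} gives $c_2=S<9/128$ and $c_1\le\alpha_1^2+S<45/128$. The coefficients are elementary symmetric functions of the $\alpha_l^2$ and of the $\nu_l^2$, so $c_{2l-1}\le c_1^l/l!$ and $c_{2l}\le c_2^l/l!$. Hence $\sum_{l\ge3}c_l<0.073$.

The step response $y(t)=\int_0^tg$ solves $y=y_0-\mathcal Ky$. Here $y_0=1-\ee^{-t}$, and $\mathcal K$ is the positive convolution operator with transfer function $\sum_lc_ls^{-l}/(s+1)$. We have $\mathcal Ky_0=\sum_lc_lB_l$, where $B_1=t-2+(t+2)\ee^{-t}$ and $B_{l+1}(t)=\int_0^tB_l$. Each $B_l$ is convex and vanishes at $0$, so $B_{l+1}(2)\le B_l(2)$. Further,
\[
B_1(2)=4\ee^{-2}<0.542,\qquad B_2(2)=1-5\ee^{-2}<0.324,\qquad B_3(2)=6\ee^{-2}-\tfrac23<0.146 .
\]
Therefore
\[
(y_0-\mathcal Ky_0)(2)>0.864-0.352\cdot0.542-0.071\cdot0.324-0.073\cdot0.146>0.639>2/\pi .
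\]
The function $y_0-\mathcal Ky_0$ is concave and vanishes at $0$, so it is nonnegative on $[0,2]$. The convergent Volterra series $y=\sum_{j\ge0}\mathcal K^{2j}(y_0-\mathcal Ky_0)$ now gives $y(2)>2/\pi$. Since $y(0)=0$ and $y(\infty)=G(0)=0$, we obtain $\norm{g}_{L^1}\ge2y(2)>4/\pi$.
\end{proof}

\section{System description and problem formulation}
We use the model of \cite{XR}. For $t\ge0$, agent $i\in\{1,\dots,N\}$ has state $x_i\in\R^n$ and obeys
\begin{equation}\label{eq:plant}
\dot x_i=f_i(x_i,t)+u_i+\bar d_i(t)+w_i(t).
\end{equation}
Here $\bar d_i$ is an unknown polynomial of degree at most $m-1$, and $w_i$ is measurable and locally bounded. The multiplex protocol is
\begin{equation}\label{eq:protocol}
u_i=h_{i,0}+r_{i,1},\qquad\dot r_{i,k}=h_{i,k}+r_{i,k+1}\quad(1\le k\le m),\qquad r_{i,m+1}=0 .
\end{equation}
Each $h_{i,k}$ is a function of $t$ and of finitely many states $x_j(t-\tau_r(t))$, $r=0,1,\dots$. We set $\tau_0=0$; the other delays are measurable with values in $[0,\tau]$. Thus $h_{i,k}$ collects both the delay-free and the delayed couplings of \cite{XR}. Leader signals enter through $t$, and physical couplings are included in $h_{i,0}$. The functions $f_i$ and $h_{i,k}$ are measurable in $t$ and continuously differentiable in the states, with locally bounded Jacobians. Initial histories are continuous and solutions are locally absolutely continuous.

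Let $x^*$ be the desired solution, with $\dot x_i^*=f_i(x_i^*,t)$. As in \cite{XR}, put $e_i=x_i-x_i^*$ and $\zeta_{i,k}=r_{i,k}+\bar d_i^{(k-1)}$. Then
\begin{equation}\label{eq:error}
\dot e_i=f_i(x_i,t)-f_i(x_i^*,t)+h_{i,0}+\zeta_{i,1}+w_i,\qquad
\dot\zeta_{i,k}=h_{i,k}+\zeta_{i,k+1},\qquad\zeta_{i,m+1}=0 .
\end{equation}
We write $Z_0=\hist{(e,\zeta)}_0$ for the size of the initial error.

\begin{definition}\label{def:scalable}
A family of networks \eqref{eq:plant}--\eqref{eq:protocol} with the same $n,m,\tau$ is \emph{scalable}, with rate $\rho>0$ and gain $\gamma$, if there is $K$ such that every solution of every member satisfies
\[
\norm{e(t)}\le K\ee^{-\rho t}Z_0+\gamma\norm{w}_{\rho,t},\qquad t\ge0 .
\]
\end{definition}

The members may differ in size, topology, dynamics and delays. For a single network with Lipschitz outputs, this property implies the input-output stability of \cite{XR}. For a family, it implies the input-to-state scalability of \cite{XR2}.

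Given $1\le\ell\le m$, we define the \emph{core of depth $\ell$} as follows. In \eqref{eq:error}, keep the equations for $z_i=(e_i,\zeta_{i,1},\dots,\zeta_{i,\ell})$ and replace $\zeta_{i,\ell+1}$ by a free input $v_i$. We write the result as
\begin{equation}\label{eq:core}
\dot z_i=\Phi_i+E_0w_i+E_\ell v_i ,
\end{equation}
where $E_k$ embeds $\R^n$ as block $k\in\{0,\dots,\ell\}$. Let $J_{ij}^r$ be the Jacobian of $\Phi_i$ with respect to its argument $z_j(t-\tau_r(t))$.

\section{Technical results}
All constants without an agent index in the next statement are common to the members of the family.

\begin{proposition}\label{prop:main}
Consider a family of networks \eqref{eq:plant}--\eqref{eq:protocol}. Let $1\le\ell\le m$ and $q=m-\ell$, and assume:
\begin{itemize}
\item[C1] Every $h_{i,k}$ vanishes along $x^*$.
\item[C2] There are $K_0,\lambda,\gamma_w,\gamma_v>0$ such that all solutions of the core \eqref{eq:core} satisfy
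\[
\norm{z(t)}\le K_0\ee^{-\lambda t}\hist{z}_0+\gamma_w\norm{w}_{\lambda,t}+\gamma_v\norm{v}_{\lambda,t}.
\]
\item[C3] For some $0<\varepsilon\le2\lambda$ with $6q\varepsilon\gamma_v<1$, the remaining layers, if any, are
\[
h_{i,\ell+k}=\binom qk\varepsilon^kh_{i,\ell},\qquad1\le k\le q .
\]
\end{itemize}
Then the family is scalable with rate $\varepsilon/2$ and gain $\gamma_w/(1-6q\varepsilon\gamma_v)$.

Moreover, given C1, each of the following implies C2.
\begin{itemize}
\item[(a)] There are $\lambda,\sigma>0$ and norms with $\kappa^{-1}\norm{\cdot}\le\norm{\cdot}_i\le\norm{\cdot}$ such that, for all $i$, times and states,
\[
\mu_i(J_{ii}^0)+\sum_{(j,r)\ne(i,0)}\ee^{\lambda\tau_r(t)}\norm{J_{ij}^r}_{ij}\le-\lambda-\sigma .
\]
Here $\mu_i$ is the measure for $\norm{\cdot}_i$, and $\norm{\cdot}_{ij}$ is induced from $\norm{\cdot}_j$ to $\norm{\cdot}_i$. One can take $K_0=\kappa$ and $\gamma_w=\gamma_v=\kappa/\sigma$.
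\item[(b)] $\Phi_i=F_iz_i+\sum_{k=0}^\ell E_k\phi_{i,k}$, where $\norm{\ee^{F_it}}\le C\ee^{-\alpha t}$ with $\alpha>0$, $\abs{\phi_{i,k}}\le b_{i,k}\hist{e}_t$, $\sum_kb_{i,k}\le\bar b$, and
\[
\sum_{k=0}^\ell b_{i,k}\int_0^\infty\norm{E_0\T\ee^{F_it}E_k}\,dt\le\gamma_0<1\quad\text{for all }i .
\]
\item[(c)] $\sum_{j,r}\norm{J_{ij}^r}\le L$ everywhere, and there are $C\ge1$ and $\alpha>0$ such that every solution of \eqref{eq:core} with $w=v=0$, started at any time $s\ge0$, satisfies $\norm{z(t)}\le C\ee^{-\alpha(t-s)}\hist{z}_s$.
\end{itemize}
\end{proposition}

\begin{remark}\label{rem:source}
Take $\ell=m$ and, up to a common factor, $\norm{z_i}_i=\norm{T_iz_i}_p/\eta_i$. The two contraction hypotheses of \cite[Proposition 1]{XR} then read
\[
\mu_i(J^0_{ii})+\sum_{j\ne i}\norm{J^0_{ij}}_{ij}\le-\bar\sigma,\qquad
\sum_{r\ge1}\sum_j\norm{J^r_{ij}}_{ij}\le\underline\sigma<\bar\sigma .
\]
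They imply (a) for every $\lambda>0$ with $\bar\sigma-\lambda-\underline\sigma\ee^{\lambda\tau}>0$. The conditions of \cite{XR2} are the special case of equal $T_i$, equal $\eta_i$ and one delay.
\end{remark}

\begin{remark}
With $\ell=1$, tests (a) and (b) involve matrices of size $2n$, whatever $m$ is. The layers in C3 reuse a signal that the agent already computes, so they need no further communication and no model of $f_i$. The constant $K$ does depend on $m$ and $\varepsilon$.
\end{remark}

\begin{remark}
The new part of Proposition \ref{prop:main} is the passage from $\ell$ to $m$ layers. Its elimination step is in the spirit of high-order disturbance observers \cite{Kim}, and the filter of Lemma \ref{lem:filter} is used for a different purpose in \cite{CM}. The three tests adapt known arguments: Halanay's inequality as used in \cite{XR}, the peak-to-peak small-gain theorem \cite{DO}, and the link between exponential and input-to-state stability \cite{YPD}. We prove them to show that the constants depend neither on $N$ nor on the number of delays.
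\end{remark}

\begin{proof}[Proof of Proposition \ref{prop:main}]
For $q=0$, apply C2 with $v=0$. Let $q\ge1$ and $\beta_k=\binom qk\varepsilon^k$. A solution of \eqref{eq:error} gives a solution of the core with $v_i=\zeta_{i,\ell+1}$. Since $h_{i,\ell}=\dot\zeta_{i,\ell}-v_i$, condition C3 yields
\begin{equation}\label{eq:upper}
\dot\zeta_{i,\ell+k}=\beta_k(\dot\zeta_{i,\ell}-\zeta_{i,\ell+1})+\zeta_{i,\ell+k+1},\qquad1\le k\le q .
\end{equation}
No nonlinearity or delay appears in \eqref{eq:upper}. It is a linear system with characteristic polynomial $(s+\varepsilon)^q$, and its transfer function from $\dot\zeta_{i,\ell}$ to $v_i$ is $1-(s/(s+\varepsilon))^q$. Variation of constants and integration by parts give
\[
v_i(t)=v_i^0(t)+\theta(0)\zeta_{i,\ell}(t)+\int_0^t\dot\theta(t-s)\zeta_{i,\ell}(s)\,ds ,
\]
where $v_i^0$ is the free response minus $\theta(t)\zeta_{i,\ell}(0)$. With $\rho=\varepsilon/2$, we have $\abs{v_i^0(t)}\le K_1\ee^{-\rho t}Z_0$, where $K_1$ depends only on $q$ and $\varepsilon$. Lemma \ref{lem:filter} and C2, together with $\rho\le\lambda$, now give
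\[
\norm{v}_{\rho,t}\le K_1\ee^{-\rho t}Z_0+6q\varepsilon\norm{z}_{\rho,t},\qquad
\norm{z}_{\rho,t}\le K_0\ee^{-\rho t}Z_0+\gamma_w\norm{w}_{\rho,t}+\gamma_v\norm{v}_{\rho,t}.
\]
Hence, on the interval of existence,
\[
\norm{e(t)}\le\norm{z}_{\rho,t}\le\frac{(K_0+\gamma_vK_1)\ee^{-\rho t}Z_0+\gamma_w\norm{w}_{\rho,t}}{1-6q\varepsilon\gamma_v}.
\]
The same integration by parts bounds the other states of \eqref{eq:upper}, so the solution exists for all $t\ge0$. This proves the first claim.

For (a) and (b), fix $t_1\ge0$ and let $W=\sup_{0\le t\le t_1}\ee^{\lambda t}(\norm{w(t)}+\norm{v(t)})$.

\emph{Test (a).} By C1, along a solution $\Phi_i=\sum_{j,r}\bar J_{ij}^rz_j(t-\tau_r(t))$, where the bars denote averages over the segment from zero to the current arguments. By convexity, these averages satisfy the inequality in (a). Let $\omega_i(t)\ge0$ be the sum in that inequality. Put $Y_i=\ee^{\lambda t}\norm{z_i}_i$ and $M=\max_i\max_{[-\tau,t_1]}Y_i$. Almost everywhere on $[0,t_1]$,
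\[
\dot Y_i\le-(\omega_i+\sigma)Y_i+\omega_iM+W .
\]
Suppose that $M>\max\{\hist{z}_0,W/\sigma\}$. Then $D_i=M-Y_i$ is positive on $[-\tau,0]$ and satisfies $\dot D_i\ge-(\omega_i+\sigma)D_i$ afterwards. So every $D_i$ stays positive, which contradicts the definition of $M$. Thus $M\le\hist{z}_0+W/\sigma$, and C2 follows.

\emph{Test (b).} Choose $0<\lambda\le\alpha/2$ so small that
\[
\gamma_1:=\ee^{\lambda\tau}\Bigl(\gamma_0+\bar bC\int_0^\infty(\ee^{\lambda t}-1)\ee^{-\alpha t}dt\Bigr)<1 .
\]
Let $M=\max_{[-\tau,t_1]}\ee^{\lambda t}\norm{e(t)}$. Variation of constants gives
\[
M\le C\hist{z}_0+\gamma_1M+\frac{2C}\alpha W,\qquad
\ee^{\lambda t_1}\norm{z(t_1)}\le C\hist{z}_0+\frac{2C}\alpha(\bar b\,\ee^{\lambda\tau}M+W).
\]
These two inequalities imply C2.

\emph{Test (c).} Choose $P>\tau$ with $C\ee^{-\alpha(P-\tau)}\le\ee^{-2}$. Compare a solution with the unforced solution that has the same history at time $s$. Gronwall's inequality gives
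\[
\hist{z}_{s+P}\le\ee^{-2}\hist{z}_s+P\ee^{LP}\sup_{[s,s+P]}(\norm{w}+\norm{v}).
\]
On an interval shorter than $P$, the same bound holds with $C$ in place of $\ee^{-2}$. Iterating backwards from $t$ gives C2 with $\lambda=1/P$.
\end{proof}

We next determine how strong the couplings can be. For $a>0$ and $b\ge0$, let $\sF(a,b,\tau)$ be the family of all networks, of any size, whose layer $0$ satisfies
\[
f_i(x_i,t)-f_i(x_i^*,t)+h_{i,0}=-ae_i(t)+\phi_i .
\]
Here $\phi_i$ vanishes at $e=0$, and the norms of its Jacobians with respect to all the arguments $e_j(t-\tau_r(t))$ sum to at most $b$. The $\phi_i$ are not available to the integral layers, which we take to be
\begin{equation}\label{eq:local}
h_{i,k}=-c_k\,e_i(t-\delta_i(t)),\qquad1\le k\le m .
\end{equation}
The real gains $c_k$ must serve the whole family. They may depend on $a,b,\tau$ and $m$.

\begin{proposition}\label{prop:limits}
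Let $m\ge1$.
\begin{itemize}
\item[(i)] Let $\delta_i\equiv0$ and $\tau\ge0$. The layers \eqref{eq:local} make $\sF(a,b,\tau)$ scalable if and only if the polynomial \eqref{eq:p} is Hurwitz and $b\norm{g}_{L^1}<1$. Such gains exist if and only if
\[
b<\frac\pi4\,a .
\]
In that case they can be chosen to give gain $\gamma$ and rate $\rho_0/m$, with $\gamma,\rho_0>0$ independent of $m$. No gains give a rate above $a/(m+1)$.
\item[(ii)] Let the $\delta_i$ range over all measurable functions with values in $[0,\tau]$. If $b<a/2$, gains making the family scalable exist for every $\tau$. If $b>a/2$, no such gains exist once $\tau$ is large enough.
\item[(iii)] Let $\tau>0$ and consider the two-agent member with $\phi_1=be_2(t-\tau)$ and $\phi_2=be_1(t-\tau)$. Whatever the couplings on layers $1,\dots,m$, the conditions in Remark \ref{rem:source} can hold only if $b<a/(m+1)$. They never hold if layer $m$ uses only delayed states.
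\end{itemize}
\end{proposition}

\begin{remark}
By (i) and (iii), the admissible coupling strength exceeds what the conditions of \cite{XR,XR2} can certify for this family by a factor of at least $\pi(m+1)/4$, however the $T_i$, the weights and the $p$-norm are chosen. The first sentence of (i) is a network version of the criterion of \cite{DO,KP}. The threshold is its exact optimum over the gains.
\end{remark}

\begin{proof}[Proof of Proposition \ref{prop:limits}]
In the counterexamples we take $n=1$. For general $n$, multiply the solutions by a fixed unit vector.

\emph{(i), sufficiency.} Suppose that $p$ is Hurwitz and $b\norm{g}_{L^1}<1$. Test (b) applies with $\ell=m$, because the linear part satisfies $E_0\T\ee^{F_it}E_0=g(t)I$.

If $b<\pi a/4$, the last assertion of Lemma \ref{lem:sharp} provides $c_1$ for which the core of depth one passes test (b). Its constants do not depend on $m$. Take
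\[
\varepsilon=\frac1m\min\Bigl\{2\lambda,\frac1{12\gamma_v}\Bigr\},\qquad c_{k+1}=\binom{m-1}k\varepsilon^kc_1 .
\]
Proposition \ref{prop:main} gives rate $\varepsilon/2$ and gain at most $2\gamma_w$.

\emph{(i), necessity.} With $\phi_i=0$ and $w=0$, every solution of $p(d/dt)e_i=0$ extends to a solution of \eqref{eq:error}. So $p$ must be Hurwitz. Its $m+1$ roots sum to $-a$, so the rate is at most $a/(m+1)$.

Now suppose that the family is scalable with gain $\gamma$ and that $b\norm{g}_{L^1}\ge1$. Choose $b'>b$ with $\gamma(b'-b)<1$. Then choose $P>0$ and $\Lambda>1$ with
\[
b'\Bigl(\int_0^P\abs{g}-\int_P^\infty\abs{g}\Bigr)\ge\Lambda^3 .
\]
Define
\[
U(t+jP)=(-\Lambda)^j\sign g(P-t)\quad(0\le t<P,\ j\in\mathbb Z),\qquad Y(t)=\int_0^\infty g(s)U(t-s)\,ds .
\]
Thus $Y$ is the error of one agent driven by $\phi_i=U$. We have $\abs{U}\le1$ on $(-\infty,P)$, and hence $b'Y(P)\ge\Lambda^3$. Since $Y(t+P)=-\Lambda Y(t)$, the function $Y$ is unbounded and
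\begin{equation}\label{eq:peaks}
b'Y(0)<-1,\qquad b'Y(-P)>1 .
\end{equation}
Take $N$ so large that $b'\abs{Y}\ge1$ on $[0,P/N]$, and put $e_i(t)=Y(t-(i-1)P/N)$ for $1\le i\le N$. For each $t\in[0,P)$, the index $j(t)=1+\lfloor Nt/P\rfloor$ satisfies $b'\abs{e_{j(t)}(t)}\ge1$. Therefore
\[
U(t-(i-1)P/N)=\beta_i(t)\,e_{j(t)}(t),\qquad\abs{\beta_i(t)}\le b' .
\]
Extend $\beta_i$ and $j$ with period $P$. The identity persists, because both sides are multiplied by $-\Lambda$ over each period.

It follows that $e$ is a solution for the delay-free member of $\sF(a,b,\tau)$ with $\phi_i=(b/b')\beta_ie_{j(t)}$, under the disturbance $w_i=(1-b/b')\beta_ie_{j(t)}$. As $\norm{w(t)}\le(b'-b)\norm{e(t)}$, Definition \ref{def:scalable} gives
\[
\bigl(1-\gamma(b'-b)\bigr)\sup_{[0,t]}\norm{e}\le KZ_0\quad\text{for all }t .
\]
This contradicts the unboundedness of $Y$. Hence $b\norm{g}_{L^1}<1$, and Lemma \ref{lem:sharp} yields $b<\pi a/4$.

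\emph{(ii), sufficiency.} Choose $\nu>0$ with $2(b+\nu)/a+\nu\tau<1$, and set $c_1=a\nu$. We verify test (c) for the core of depth one, whose Jacobians are uniformly bounded. Consider an unforced solution started at time $s$, and put $\chi_i=\zeta_{i,1}/a$ and $\xi_i=e_i-\chi_i$. Then
\begin{align*}
\dot\xi_i&=-a\xi_i+\phi_i+\nu e_i(t-\delta_i),\\
\dot\chi_i&=-\nu e_i(t-\delta_i)=-\nu\chi_i+\nu\bigl(\chi_i(t)-\chi_i(t-\delta_i)\bigr)-\nu\xi_i(t-\delta_i).
\end{align*}
For $t\ge s+\tau$ we have $\abs{\chi_i(t)-\chi_i(t-\delta_i)}\le\nu\tau\sup_{[t-2\tau,t]}\norm{e}$. On $[s-\tau,s+\tau]$, Gronwall's inequality bounds the solution by a uniform multiple of $\hist{z}_s$.

Let $0<\alpha<\min\{a,\nu\}$. Let $M_e,M_\xi,M_\chi$ be the maxima of $\norm{e},\norm{\xi},\norm{\chi}$, weighted by $\ee^{\alpha(t-s)}$, over an interval $[s-\tau,t_1]$. Variation of constants from $s+\tau$ gives, with a uniform constant $D$,
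\[
M_\xi\le D\hist{z}_s+\frac{\ee^{\alpha\tau}(b+\nu)}{a-\alpha}M_e,\qquad
M_\chi\le D\hist{z}_s+\frac{\ee^{2\alpha\tau}\nu}{\nu-\alpha}(M_\xi+\nu\tau M_e).
\]
Substitute these into $M_e\le M_\xi+M_\chi$. As $\alpha\to0$, the coefficient of $M_e$ on the right tends to $2(b+\nu)/a+\nu\tau<1$. For small $\alpha$, all three maxima are thus bounded by a uniform multiple of $\hist{z}_s$, which is (c). The layers supplied by C3 have the form \eqref{eq:local}, so Proposition \ref{prop:main} applies.

\emph{(ii), necessity.} Suppose that suitable gains exist along a sequence $\tau\to\infty$. Taking $\delta_i=0$ and using (i), we find that $p$ is Hurwitz and $b\norm{g}_{L^1}<1$.

Put $Q(s)=\sum_kc_ks^{-k}$. If $\abs{Q(\ii\omega)}=\abs{a+\ii\omega}$ for some $\omega\ge2\pi/\tau$, then $\ii\omega+a+Q(\ii\omega)\ee^{-\ii\omega\delta}=0$ for some constant delay $\delta\in[0,\tau]$. With $\phi_i=0$ this gives an undamped oscillation, which is excluded. Since $Q(\ii\omega)\to0$ as $\omega\to\infty$, it follows that $\abs{Q(\ii\omega)}<\abs{a+\ii\omega}$ for all $\omega\ge2\pi/\tau$.

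In particular, the polynomial $u\mapsto\sum_kc_k(\tau u/(2\pi\ii))^k$ is bounded by $a+4\pi/\tau$ on $[1/2,1]$. Its degree is at most $m$, so its coefficients are bounded and $c_k=O(\tau^{-k})\to0$. By continuous dependence on the gains, $\int_0^tg\to(1-\ee^{-at})/a$ for each $t$. As $\int_0^\infty g=0$, we have $\norm{g}_{L^1}\ge2\int_0^tg$. Hence $\liminf\norm{g}_{L^1}\ge2/a$, and $b\le a/2$.

\emph{(iii).} The matrix $J_{ii}^0$ has size $n(m+1)$ and trace $-na$, so $\mu_i(J_{ii}^0)\ge-a/(m+1)$. The conditions in Remark \ref{rem:source} then force
\[
\sum_{(j,r)\ne(i,0)}\norm{J_{ij}^r}_{ij}<\frac a{m+1}\quad\text{for all }i.
\]
Let $B$ be the block matrix whose $(i,j)$ block is the sum over $r$ of these Jacobians. Its spectral radius is below $a/(m+1)$. The columns of $B$ corresponding to $\zeta$ vanish, so its spectrum contains that of its submatrix from $e$ to $\dot e$. That submatrix has the eigenvalue $b$, which proves the first claim. If layer $m$ uses only delayed states, the last block row of $J_{ii}^0$ is zero. Then $\mu_i(J_{ii}^0)\ge0$, and the conditions fail.
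\end{proof}

\begin{remark}
If long delays are allowed, the obstruction in (i) already occurs on a fixed graph with two agents. Let $p$ be Hurwitz and $b\ge\pi a/4$, and run the construction with $b'=b$. By \eqref{eq:peaks}, $bY$ takes every value in $[-1,1]$ on $[-P,0]$. So $U(t)=bY(t-\tau_1(t))$ for a measurable periodic delay $\tau_1\le2P$. Then $e_1=e_2=Y$ is an unbounded solution for $\phi_i=be_{3-i}(t-\tau_1(t))$. Diffusive terms that compare the two agents at equal times vanish along it, so adding them to any layer does not help.
\end{remark}

\section{Application Example}
We return to the ring-shaped multi-terminal DC grid of \cite{XR}, with capacitances of $1$\,mF, line resistances of $20\,\Omega$ and delays of at most $0.2$\,s. With time in milliseconds, $\tau=200$ and the voltage deviations obey
\[
\dot x_i=-0.05\sum_{j=i\pm1}(x_i-x_j)+u_i+\bar d_i+w_i,\qquad x_i^*=0 .
\]

\subsection{Controller design}
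For $m\ge2$ and $1\le k\le m$, we take $\varepsilon=0.002/(m-1)$ and
\begin{align*}
u_i&=-0.7x_i-0.05\sum_{j=i\pm1}\bigl(x_i(t-\tau_{ij}(t))-x_j(t-\tau_{ij}(t))\bigr)+r_{i,1},\\
\dot r_{i,k}&=-0.16\binom{m-1}{k-1}\varepsilon^{k-1}x_i+r_{i,k+1}.
\end{align*}
These networks belong to $\sF(0.8,0.3,200)$. The linear part of the core of depth one has
\[
\ee^{Ft}=\ee^{-0.4t}\begin{bmatrix}1-0.4t&t\\-0.16t&1+0.4t\end{bmatrix},\qquad
\int_0^\infty\ee^{\lambda t}\abs{\ee^{Ft}}\,dt\le\begin{bmatrix}1.85&6.3\\1.01&5.02\end{bmatrix}
\]
entrywise, for $\lambda=10^{-3}$. Also $b\ee^{\lambda\tau}<0.367$, so the loop gain in the proof of test (b) is below $1.85\cdot0.367<0.68$. The gains from $(w,v)$ are then at most $(5.8,19.7)$ to $e$ and $(3.2,12.4)$ to $\zeta_1$. Thus C2 holds with $\gamma_w=6$ and $\gamma_v=20$, and $6q\varepsilon\gamma_v=0.24$.

\subsection{Guaranteed performance}
By Proposition \ref{prop:main}, with $t$ now in seconds,
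\[
\max_i\abs{x_i(t)}\le K_m\,\ee^{-t/(m-1)}Z_0+(8\,\Omega)\max_i\sup_{0\le s\le t}\abs{w_i(s)} .
\]
This holds for every ring size, all delays up to $0.2$\,s and all polynomial disturbances of degree at most $m-1$. The constant $K_m$ depends only on $m$.

For even $N$, such as the $N=30$ of \cite{XR}, the submatrix of $B$ in the proof of Proposition \ref{prop:limits}(iii) has the eigenvalue $-0.3$, with an alternating eigenvector. Since $0.3>0.8/(m+1)$ for $m\ge2$, the conditions of \cite{XR} cannot certify this layer $0$ with any choice of two or more integral layers.

\section{Conclusions and future work}
A multiplex protocol whose one-layer core is exponentially input-to-state stable, uniformly in the network size, extends explicitly to a scalable protocol of any order under bounded heterogeneous delays. For the family $\sF(a,b,\tau)$ with the local integral layers \eqref{eq:local}, the coupling threshold is $\pi a/4$ without measurement delay and $a/2$ with arbitrarily long measurement delays, for every order.

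We have not decided the boundary case $b=a/2$, nor optimised the dependence of the transient constant on $m$. It also remains open whether matrix-valued or nonsmooth integral couplings can exceed these thresholds.

\end{document}
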